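# Identifying linear movemes from unsegmented noisy motion: uniqueness for words of bounded length, ambiguity without the bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** A moveme is a bounded family of linear time-invariant (LTI) systems. A movement is a word, that is, a succession of such systems, each with its own parameters and duration. We ask whether the distribution of noisy, unsegmented and unlabelled trajectories determines the distribution of the words. We assume that the systems have parameters in a compact set, are driven by nondegenerate Gaussian white noise independent of the word, and either are scalar or have no poles in the open right half-plane. We prove that the answer is yes when the number of switches is bounded. This holds at any noise level, with continuously varying parameters and an arbitrary joint law of parameters and switching times. Maximum likelihood then learns to label trajectories asymptotically as well as an observer who knows that law. Uniqueness extends to a number of switches with an exponential moment, provided that the damping satisfies a gap condition. Without restrictions on the words it is false: inside every ball of parameters there are two different laws on finite words, with all moments of the length finite, which produce exactly the same distribution of trajectories.

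**Keywords:** identification, segmentation, switched systems, mixture models, unsupervised learning

## 1. INTRODUCTION

A machine that reads movement needs an alphabet of elementary actions. In (Del Vecchio et al., 2002) each element of the alphabet, called a moveme, is a bounded set of LTI systems with a step input. Every performance of the moveme takes its own parameters from that set and is disturbed by noise. The sets are learned from isolated, labelled samples. The segmentation theorem concerns one switch and requires the noise and the spread of the parameters to be small. Longer sequences over a given alphabet are treated in (Del Vecchio et al., 2003). Later methods extract the alphabet itself from raw recordings (Fox et al., 2011; Wiltschko et al., 2015).

This program raises a basic question. Is the alphabet a property of the motion, or could other movemes, joined at other times, account for exactly the same data? A performance lasts a finite time and its parameters need never recur, so no noisy trajectory can be segmented with certainty. The answer has to come from the distribution of the trajectories.

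The closest results concern finitely many modes in discrete time (Balsells-Rodas et al., 2024, 2026a, 2026b). They allow nonlinear dynamics, latent states and some state-dependent switching, which we do not consider. They rest on the theory of finite mixtures (Yakowitz and Spragins, 1968), which does not cover a continuum of parameters or of switching times. In continuous time, (Cheng, 2026) studies parametric inference with finitely many hidden regimes. Models with random effects allow continuously distributed parameters but keep them constant along each trajectory (Comte et al., 2013). Movemes lead to a continuous mixture of Gaussian processes in which both mean and covariance vary. Even on the real line such mixtures are not identifiable (Teicher, 1960) without further structure, as in (Bruni and Koch, 1985).

We consider LTI movemes of any order and dimension, with compact parameter sets and with switching independent of the noise. We impose a spectral condition which holds for all scalar systems and for all systems without poles in the open right half-plane. Theorem 11 shows that, among laws with a bounded number of switches, the trajectories determine the entire joint law of the number of movemes, their parameters and their boundaries. No Markov property, separation between movemes or smallness of the noise is needed. The theorem also covers a number of switches with an exponential moment, under a gap condition on the damping. For bounded words, Theorem 13 derives an unsupervised segmentation rule that is asymptotically optimal.

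One might expect the same conclusion whenever every word is finite. Theorem 17 shows that it fails, inside any ball of parameters and with all moments of the number of switches finite. We also show that neither the spectral condition nor the independence assumption can be dropped.

## 2. AXIOMATIC PERSPECTIVE ON LANGUAGES OF MOVEMES

Fix a dimension \(d\ge1\), an order \(r\ge1\) and a horizon \(T>0\). For a signal \(y(t)\in\mathbb R^d\) let \(x=(y,\dot y,\dots,y^{(r-1)})\) be its state, let \(v=y^{(r-1)}\), and write \(\partial=d/dt\). A *letter* is a tuple \(\theta=(A_0,\dots,A_{r-1},u)\) of real \(d\times d\) matrices and an input \(u\in\mathbb R^d\). We put
\[
f_\theta(x)=u-\sum_{k<r}A_ky^{(k)},\qquad P_\theta(s)=s^rI+\sum_{k<r}A_ks^k,\qquad S_\theta(s)=P_\theta(-s)^{\mathsf T}P_\theta(s),
\]
and we call \(\Gamma_\theta=A_{r-1}\) the *damping*. Letters range over a compact set \(\Theta\), and movemes are subsets of \(\Theta\). The class used in (Del Vecchio et al., 2002) has \(d=1\) and \(r=2\).

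**Definition 1.** A *word* is a right-continuous step function \(w:[0,T)\to\Theta\). It has \(N<\infty\) switches \(0<\tau_1<\dots<\tau_N<T\) and letters \(\theta_0,\dots,\theta_N\), with \(\theta_{j-1}\ne\theta_j\). A *language* is a probability law \(\mu\) for the pair \((x_0,w)\). Its trajectory law \(Q_\mu\) is the law of the solution of
\[
dv=f_{w(t)}(x)\,dt+dW,\qquad x(0)=x_0, \tag{1}
\]
where \(W\) is a standard Brownian motion in \(\mathbb R^d\) independent of \((x_0,w)\).

A language specifies the alphabet, the variability within each moveme, the durations and the grammar. The unit covariance in (1) is a normalization. Any constant positive definite covariance is revealed by the quadratic variation of \(v\) and is removed by a linear change of coordinates.

**Definition 2.** The compact set \(\Theta\) is *regular* if, for every \(S\), the set \(\{P_\theta:\theta\in\Theta,\ S_\theta=S\}\) is finite.

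**Definition 3.** A set \(\mathcal T\subset\Theta\times\Theta\) has a *damping gap* if for almost every \(e\in\mathbb R^d\) there is \(c>0\) such that, for all \((\theta,\theta')\in\mathcal T\), the number \(|e^{\mathsf T}(\Gamma_{\theta'}-\Gamma_\theta)e|\) is either \(0\) or at least \(c\). A language is *tame* if

(i) \(\mathbb E\exp(aN)<\infty\) for some \(a>0\), and

(ii) there are an integer \(K\) and a set \(\mathcal T\) with a damping gap such that, almost surely, either \(N\le K\) or all the pairs \((\theta_{j-1},\theta_j)\) lie in \(\mathcal T\).

Every language with bounded \(N\) is tame. This includes every language whose movemes have a minimum duration. A language with bounded switching intensity is tame if the damping takes finitely many values, however the other parameters vary. For \(d=1\) it is also tame if there are finitely many compact movemes with disjoint damping ranges and none follows itself.

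**Lemma 4.** *The set \(\Theta\) is regular if \(d=1\). It is also regular if no \(\det P_\theta\), \(\theta\in\Theta\), has a zero in the open right half-plane.*

*Proof.* For \(d=1\), \(P_\theta\) is one of the finitely many monic divisors of \(S_\theta\). In the second case suppose \(S_\theta=S_{\theta'}\) and let \(U=P_\theta P_{\theta'}^{-1}\), so that \(U(-s)^{\mathsf T}=U(s)^{-1}\). Neither \(U\) nor \(U^{-1}\) has a pole in the open right half-plane, so \(U\) has no pole off the imaginary axis. On the axis it is unitary, so it has no pole there either. Since \(U(\infty)=I\), we get \(U=I\). □

For fixed \(x_0\), let \(Q_w\) be the law of (1) with the word \(w\), and let \(Q^0\) be the law with \(f=0\). By Girsanov's formula in Stratonovich form,
\[
R_w:=\frac{dQ_w}{dQ^0}=\exp\Big(\int_0^Tf_w(x)^{\mathsf T}\!\circ dv-\frac12\int_0^T|f_w(x)|^2dt+\frac12\int_0^T\operatorname{tr}\Gamma_w\,dt\Big). \tag{2}
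\]
The first integral is a linear combination of \(N+1\) increments of \(Z(t)=\int_0^t(1,x)\otimes\circ\,dv\). Thus (2) defines \(R_w(x,Z)\) for every pair of continuous paths.

A *test path* is a smooth function \(y\) on \([0,T]\) with \(x(0)=x_0\). For a test path we put
\[
L_w(y)=\exp\Big(-\frac12\int_0^T|\dot v-f_{w(t)}(x)|^2dt\Big).
\]
A finite signed measure \(\nu\) on words is *invisible* if \(\int L_w(y)\,d\nu=0\) for all test paths.

**Lemma 5.** *Let \(\sigma\) be a signed measure on words with \(\int e^{aN}d|\sigma|<\infty\) for some \(a>0\). If \(\int Q_w\,d\sigma=0\), then \(\nu=\exp(\frac12\int_0^T\operatorname{tr}\Gamma_w\,dt)\,\sigma\) is invisible.*

*Proof.* Let \((x^\circ,Z^\circ)\) be the pair computed from a test path \(y^\circ\). Then \(R_w(x^\circ,Z^\circ)\) is bounded uniformly in \(w\), and
\[
\int R_w(x^\circ,Z^\circ)\,d\sigma=\exp\Big(\frac12\int_0^T|\dot v^\circ|^2dt\Big)\int L_w(y^\circ)\,d\nu .
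\]
Moving \((x,Z)\) from this pair by \(\delta\le1\) in the uniform norm changes \(\log R_w\) by at most \(C(N+1)\delta\). By dominated convergence, \(\int R_w(x,Z)\,d\sigma\) is continuous at \((x^\circ,Z^\circ)\). By hypothesis it vanishes \(Q^0\)-almost surely.

The support theorem (Stroock and Varadhan, 1972) states that the support of a Stratonovich diffusion, with smooth coefficients bounded together with their derivatives, is the uniform closure of the solutions driven by smooth controls. Apply it to \((x,Z)\), with the coefficients cut off outside a large ball. It shows that every neighborhood of \((x^\circ,Z^\circ)\) has positive probability, so the integral vanishes at that pair. □

## 3. IDENTIFICATION PROBLEM

We want to show that an invisible measure is zero. We first construct perturbations of a test path which respond only to switches. We then solve the problem for known switching times, and finally combine the two steps. A signed measure is disintegrated by disintegrating its total variation and keeping its sign.

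### 3.1 Detecting the switches

Given a test path and \(e\in\mathbb R^d\), we attach to the \(i\)-th switch of a word the *mark*
\[
\ell_i=e^{\mathsf T}(f_{\theta_{i-1}}-f_{\theta_i})(x(\tau_i)),\qquad m_i=\tfrac12\,e^{\mathsf T}(\Gamma_{\theta_i}-\Gamma_{\theta_{i-1}})e .
\]
Since \(\theta_{i-1}\neq\theta_i\), the number \(\ell_i\) is a nonzero polynomial in \((e,x(\tau_i))\). Define the heat polynomials \(H_k\) by
\[
\exp(\ell z+mz^2)=\sum_{k\ge0}H_k(\ell,m)z^k .
\]

**Lemma 6.** *Let \(\nu\) be invisible, and let \(N\) have all moments under \(|\nu|\). For every test path, every \(e\), every \(n\ge1\), all even \(k_1,\dots,k_n\ge4\) and every bounded Borel function \(g\),*
\[
\int L_w(y)\sum_{i_1<\dots<i_n}g(\tau_{i_1},\dots,\tau_{i_n})\prod_{j=1}^nH_{k_j}(\ell_{i_j},m_{i_j})\,d\nu=0. \tag{3}
\]

*Proof.* We use needle variations, as in optimal control. Take a nonzero \(\eta\in C_c^\infty(0,1)\) and put
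\[
\zeta=\eta^{(r-1)},\qquad h_s(t)=\varepsilon^{r-1}\eta\Big(\frac{t-s}{\varepsilon}\Big)e,\qquad \zeta_s(t)=\zeta\Big(\frac{t-s}{\varepsilon}\Big).
\]
On the window \([s,s+\varepsilon]\) we have \(P_w(\partial)h_s=\dot\zeta_se+\zeta_s\Gamma_we+O(\varepsilon)\). Expanding the square gives
\[
L_w(y+zh_s)=L_w(y)\,\exp(z\alpha_s+z^2\beta_s)\,\exp\Big(-\frac{z^2}2\int|\dot\zeta_se|^2dt\Big),
\]
where, uniformly in \(w\) and \(s\),
\[
\alpha_s=\int e^{\mathsf T}(f_w(x)-\dot v)\,\dot\zeta_s\,dt+O(\varepsilon),\qquad
\beta_s=-\int e^{\mathsf T}\Gamma_we\;\zeta_s\dot\zeta_s\,dt+O(\varepsilon).
\]
Both are uniformly bounded, because \(\int|\dot\zeta_s|\,dt\) does not depend on \(\varepsilon\). We now integrate by parts. If the window contains no switch, both are \(O(\varepsilon)\). If it contains only the switch \(\tau_i\), then
\[
\alpha_s=\ell_i\,\zeta_s(\tau_i)+O(\varepsilon),\qquad \beta_s=m_i\,\zeta_s(\tau_i)^2+O(\varepsilon).
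\]

For \(k\ge4\) the polynomial \(H_k\) has no constant or linear term, so \(H_k(\alpha_s,\beta_s)=O(\varepsilon^2)\) on windows without a switch. Also \(H_k(b\ell,b^2m)=b^kH_k(\ell,m)\). Hence, for every word and every \(g_j\in C_c(0,T)\),
\[
\frac1\varepsilon\int g_j(s)H_k(\alpha_s,\beta_s)\,ds\;\longrightarrow\;\Big(\int\zeta^k\Big)\sum_ig_j(\tau_i)H_k(\ell_i,m_i) \tag{4}
\]
as \(\varepsilon\to0\). The left side is bounded by \(C(N+1)\), and \(\int\zeta^k>0\) for even \(k\).

Let \(g_1,\dots,g_n\) have disjoint supports, in increasing order. For \(s_j\in\operatorname{supp}g_j\) and small \(\varepsilon\) the windows are disjoint. Apply invisibility to \(y+\sum_jz_jh_{s_j}\), cancel the factor that does not depend on \(w\), and take a Taylor coefficient in \((z_1,\dots,z_n)\). This gives
\[
\int L_w(y)\prod_jH_{k_j}(\alpha_{s_j},\beta_{s_j})\,d\nu=0 .
\]
Integrate against \(\varepsilon^{-n}\prod_jg_j(s_j)\,ds_j\). By (4) and dominated convergence we obtain (3) for \(g=g_1\otimes\dots\otimes g_n\). The left side of (3) is the integral of \(g\) against a finite signed measure on \(\{0<t_1<\dots<t_n<T\}\), and such products determine that measure. □

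We next remove the weights \(H_k\). Say that an entire function \(F\) has *level* \([a,b]\) if, for some \(C\),
\[
|F(z)|\le C\exp\Big(C|z|+\max_{a\le m\le b}m\operatorname{Re}z^2\Big).
\]
The following is a variant of Borel's classical theorem on sums of exponentials.

**Lemma 7.** *If \(F_1+\dots+F_k=0\) and the \(F_i\) have pairwise disjoint levels, then every \(F_i\) is zero.*

*Proof.* Let \(F_1\) have the highest level. After multiplying by \(\exp(-m_0z^2)\) for a suitable \(m_0\), its level lies in \((0,\infty)\) and the others lie in \((-\infty,0)\). Then \(|F_1(z)|\le Ce^{C|z|}\). This holds directly where \(\operatorname{Re}z^2\le0\), and through \(F_1=-\sum_{i>1}F_i\) elsewhere.

Moreover \(F_1(it)=\sum c_jt^j\) decays faster than every exponential as \(t\to+\infty\), so its Laplace transform is entire. For large \(\lambda\) that transform equals \(\sum j!\,c_j\lambda^{-j-1}\), a series which converges near infinity because \(F_1\) has exponential type. By Liouville's theorem it is zero. So \(F_1=0\), and we conclude by induction. □

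**Lemma 8.** *Let \(0<c<R\) and \(D=\{(\ell,m)\in[-R,R]^2: m=0\text{ or }|m|\ge c\}\). For \(j\ge1\) let \(b_j(\ell,m)\) equal \(1\) if \(m\neq0\) and \(\min(1,j|\ell|)\) if \(m=0\). Then \(b_j\) is a uniform limit on \(D\) of linear combinations of \(H_4,H_6,H_8,\dots\)*

*Proof.* The function \(b_j\) is continuous on \(D\). By the Hahn–Banach theorem it suffices to show that a signed measure \(\sigma\) on \(D\) which annihilates these polynomials annihilates \(b_j\). All these functions are even in \(\ell\), so we may take \(\sigma\) even in \(\ell\). It then annihilates the \(H_k\) with \(k\) odd as well, and
\[
\int\exp(\ell z+mz^2)\,d\sigma=c_0+c_1z^2 .
\]
Split the integral into the parts \(F_+,F_0,F_-\) coming from \(m>0\), \(m=0\) and \(m<0\). Lemma 7 gives \(F_+=F_-=0\) and \(F_0=c_0+c_1z^2\). Setting \(z=0\) shows that \(\sigma(m\neq0)=0\). Since \(F_0\) is bounded on the imaginary axis, \(c_1=0\). Hence the restriction of \(\sigma\) to \(m=0\) is a multiple of the point mass at the origin, and \(\int b_j\,d\sigma=0\). □

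The \(b_j\) converge boundedly to the indicator of \((\ell,m)\ne(0,0)\). So whenever all the marks lie in such a set \(D\), each factor \(H_{k_j}\) in (3) may be replaced by this indicator.

### 3.2 Known switching times

Fix \(0=\tau_0<\tau_1<\dots<\tau_{n+1}=T\). A word with switches exactly at \(\tau_1,\dots,\tau_n\) is a sequence \((\theta_0,\dots,\theta_n)\) with distinct consecutive letters. Put
\[
\Phi(\theta)=(S_\theta,\,A_0^{\mathsf T}u),\qquad \Phi(w)=(\Phi(\theta_0),\dots,\Phi(\theta_n)).
\]
For \(\xi=(\xi_1,\dots,\xi_{n+1})\in(\mathbb R^{rd})^{n+1}\) choose a test path \(y_\xi\), affine in \(\xi\), which has \(x(\tau_j)=\xi_j\) and vanishes on the middle third of each segment. Taylor polynomials multiplied by cutoffs provide such a path. We write \(\xi_0=x_0\).

**Lemma 9.** *Fix \(\xi\), and let \(\rho\) be a finite signed measure on these words. Suppose that \(\int L_w(y_\xi+h)\,d\rho=0\) for all smooth \(h\) supported inside the middle thirds. Then the image of the measure \(L_w(y_\xi)\rho\) under \(\Phi\) is zero.*

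*Proof.* For \(g\in C_c^\infty(\mathbb R;\mathbb R^d)\) define
\[
\chi_\theta(g)=\exp\Big(-\frac12\int g^{\mathsf T}S_\theta(\partial)g\,dt+u^{\mathsf T}A_0\int g\,dt\Big).
\]
If \(h_j\) is the part of \(h\) in the \(j\)-th segment, integration by parts gives \(L_w(y_\xi+h)=L_w(y_\xi)\prod_j\chi_{\theta_j}(h_j)\).

Take any \(g_0,\dots,g_n\in C_c^\infty(\mathbb R;\mathbb R^d)\). For small \(s>0\), a translate of \(g_j(\cdot/s)\) fits in the \(j\)-th middle third, so
\[
\int L_w(y_\xi)\prod_j\chi_{\theta_j}\big(g_j(\cdot/s)\big)\,d\rho=0 .
\]
The exponents are Laurent polynomials in \(s\) with bounded coefficients. The left side is therefore analytic on \(s>0\), and it vanishes at \(s=1\).

The functions \(\prod_j\chi_{\theta_j}(g_j)\) are continuous functions of \(\Phi(w)\) and include the constant \(1\). They are closed under multiplication, because \(\chi_\theta\) is translation invariant and multiplicative over disjoint supports. They separate the values of \(\Phi\): the linear part of \(\log\chi_\theta\) determines \(A_0^{\mathsf T}u\), and its quadratic part determines the symmetric operator \(S_\theta(\partial)\). The Stone–Weierstrass theorem completes the proof. □

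**Lemma 10.** *Let \(\Theta\) be regular, and let \(\rho\) be a finite signed measure on these words. Suppose that*
\[
\int L_w(y)\prod_{j=1}^nH_{k_j}(\ell_j,m_j)\,d\rho=0 \tag{5}
\]
*for all test paths, all \(e\) and all even \(k_j\ge4\), the product being \(1\) if \(n=0\). Then \(\rho=0\).*

*Proof.* The marks of \(y_\xi+h\) do not depend on \(h\), so Lemma 9 applies to the measure \(\prod_jH_{k_j}\cdot\rho\). Disintegrate \(\rho\) over \(\Phi\). For almost every fiber, the conditional measure \(\rho'\) satisfies (5) with \(y=y_\xi\), for all the \(k_j\) and a countable dense set of pairs \((e,\xi)\). By continuity it does so for all pairs. It suffices to prove that each such \(\rho'\) is zero.

By regularity, the sequence \(\mathbf P=(P_{\theta_0},\dots,P_{\theta_n})\) takes finitely many values on the fiber. For fixed \(e\) the same is true of the \(m_j\). Lemma 8 therefore lets us replace the factors in (5) by indicators of nonzero marks. Each \(\ell_j\) is a nonzero polynomial in \((e,\xi)\). By Fubini's theorem, for almost every \((e,\xi)\) the indicators equal \(1\) for \(|\rho'|\)-almost every word. By continuity,
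\[
\int L_w(y_\xi)\,d\rho'=0\qquad\text{for all }\xi. \tag{6}
\]

Fix a reference word in the fiber, with polynomials \(P_j^\circ\), and write \(P_j,u_j\) for the data of \(\theta_j\). The matrix \(P_j(s)^{\mathsf T}P_j(t)-P_j^\circ(s)^{\mathsf T}P_j^\circ(t)\) vanishes when \(s=-t\). It is thus \(s+t\) times a polynomial of degree less than \(r\) in each variable. As in the calculus of quadratic differential forms (Willems and Trentelman, 1998), this means that
\[
|P_j(\partial)y|^2-|P_j^\circ(\partial)y|^2=\partial\,B_j(x) \tag{7}
\]
for a quadratic form \(B_j\) determined by \(P_j\). Conversely \(B_j\) determines \(P_j\), through the terms of (7) that are linear in \(y^{(r)}\).

Next, \(P_j(\partial)y=A_0y+\partial(M_jx)\), where \(M_jx=y^{(r-1)}+\sum_{1\le k<r}A_ky^{(k-1)}\) is formed with the matrices of \(\theta_j\). The vector \(A_0^{\mathsf T}u_j\) is constant on the fiber. After cancelling a positive factor common to all its words, (6) becomes
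\[
\sum_{\mathbf P}\exp\big(q_{\mathbf P}(\xi)\big)\,F_{\mathbf P}(\xi)=0,
\]
where
\[
q_{\mathbf P}(\xi)=-\frac12B_n(\xi_{n+1})-\frac12\sum_{j=1}^n(B_{j-1}-B_j)(\xi_j),
\]
\[
F_{\mathbf P}(\xi)=\int\exp\Big(\sum_{j=0}^nu_j^{\mathsf T}M_j(\xi_{j+1}-\xi_j)\Big)\,d\rho_{\mathbf P}(u_0,\dots,u_n).
\]
Here \(\rho_{\mathbf P}\) is the part of \(\rho'\) with polynomials \(\mathbf P\), multiplied by a positive weight that does not depend on \(\xi\).

The form \(q_{\mathbf P}\) determines \(B_n,\dots,B_0\) in turn, and hence \(\mathbf P\). So for almost every \(\xi\) the numbers \(q_{\mathbf P}(\xi)\) are distinct. The functions \(z\mapsto F_{\mathbf P}(z\xi)\) have exponential type, and Lemma 7 gives \(F_{\mathbf P}(\xi)=0\). By continuity \(F_{\mathbf P}\equiv0\).

Each \(M_j\) maps onto \(\mathbb R^d\), and the increments \(\xi_{j+1}-\xi_j\) are arbitrary. Thus the compactly supported measure \(\rho_{\mathbf P}\) has zero Laplace transform, and it is zero. □

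### 3.3 Unknown switching times

**Theorem 11.** *Let \(\Theta\) be regular, and let \(\mu\) and \(\mu'\) be tame languages over \(\Theta\). If \(Q_\mu=Q_{\mu'}\), then \(\mu=\mu'\). In particular this holds for any two languages with a bounded number of switches.*

*Proof.* The initial state is part of the trajectory, so it has the same law under both languages. Conditioning on it, we may assume that it is fixed. A union of two sets with a damping gap has a damping gap, so we may use the same \(a\), \(K\) and \(\mathcal T\) for both languages. By Lemma 5, a positive bounded reweighting \(\nu\) of \(\mu-\mu'\) is invisible. We must show that \(\nu=0\).

*Step 1: an invisible measure carried by words of bounded length is zero.* Otherwise, let \(n\) be the largest integer for which its restriction to \(\{N=n\}\) is nonzero. If \(n=0\), Lemma 10 gives a contradiction.

If \(n\ge1\), only words with \(N=n\) contribute to (3), and each contributes a single term. Disintegrate the restriction over \((\tau_1,\dots,\tau_n)\). Since \(g\) is arbitrary, almost every conditional measure satisfies (5) for all the \(k_j\), a countable dense set of vectors \(e\) and a countable \(C^r\)-dense set of test paths. By continuity it satisfies (5) without exception. It is zero by Lemma 10, which is again a contradiction.

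*Step 2: the general case.* Use (3) with \(n>K\) and \(g=1\). Only words with all transitions in \(\mathcal T\) contribute. For almost every \(e\) and every test path, their marks lie in a set \(D\) as in Lemma 8. We may therefore replace the \(H_{k_j}\) by indicators of nonzero marks.

Now replace \(y\) by \(y+t^rp(t)\), where \(p\) is an \(\mathbb R^d\)-valued polynomial of degree less than \(r\). At each positive time the state is an invertible affine function of \(p\). Hence each \(\ell_i\) is a nonzero polynomial in \((e,p)\). By Fubini's theorem, for almost every \((e,p)\) all the indicators equal \(1\) for \(|\nu|\)-almost every word. Letting \(p\to0\) through such values gives
\[
\int\binom Nn L_w(y)\,d\nu=0\qquad(n>K).
\]
The function \(z\mapsto\int z^NL_w(y)\,d\nu\) is analytic for \(|z|<\exp a\), and these integrals are its Taylor coefficients at \(z=1\). It is thus a polynomial of degree at most \(K\).

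Expanding it at \(z=0\), we see that for each \(n>K\) the restriction of \(\nu\) to \(\{N=n\}\) is invisible. By Step 1 these restrictions vanish. Then \(\nu\) is carried by \(\{N\le K\}\), and Step 1 gives \(\nu=0\). □

The alphabet need not be known in advance, since \(\Theta\) can be any regular set that contains it. Nor do the derivatives have to be measured.

**Corollary 12.** *Suppose that each trajectory is recorded only as pairs \((t_i,\,y(t_i)+\epsilon_i)\). Here the \(t_i\) form a Poisson process of positive rate, the \(\epsilon_i\) are i.i.d. centered integrable errors of unknown law, and times, errors and trajectory are independent. Two tame languages over a regular set which give the same law of records are equal.*

*Proof.* Take finitely many disjoint intervals and condition on the event, of positive probability, that each contains exactly \(k\) sampling times. As \(k\to\infty\), the averages of the recorded values converge jointly in law to the means of \(y\) over the intervals. These joint laws determine the law of the continuous path \(y\), and Theorem 11 applies. □

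Similarly, suppose that a motion on \([0,\infty)\) is stationary and ergodic and satisfies the hypotheses of Theorem 11 on every horizon. The ergodic theorem recovers its trajectory law from a single recording, so one infinite recording almost surely determines its language among such motions.

## 4. THE LEARNING ALGORITHM

Fix \(x_0\) and a bound \(K\), and let \(\mathcal W_K\) be the set of words with at most \(K\) switches, with the \(L^1\) distance. It is a continuous image of the compact set \(\{0\le\tau_1\le\dots\le\tau_K\le T\}\times\Theta^{K+1}\), so it is compact. For fixed \((x,Z)\), the likelihood \(R_w\) is continuous in these coordinates and depends only on \(w\). It is therefore continuous on \(\mathcal W_K\).

For a probability measure \(\lambda\) on \(\mathcal W_K\) write \(R_\lambda=\int R_w\,d\lambda\). Given independent unlabelled trajectories \(Y_1,\dots,Y_M\), the procedure is as follows.

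- Choose \(\hat\mu_M\) to maximize the concave function \(\lambda\mapsto\sum_i\log R_\lambda(Y_i)\).
- For a new trajectory \(Y\), form the posterior \(R_w(Y)\,\hat\mu_M(dw)/R_{\hat\mu_M}(Y)\).
- Given a Borel partition \(C^1,\dots,C^J\) of \(\Theta\), label each time \(t\) by the region most likely to contain \(w(t)\).

The first step is the nonparametric maximum likelihood estimator of (Kiefer and Wolfowitz, 1956), and it does not use the partition. The consistency argument below is the standard one (Pfanzagl, 1988). Theorem 11 supplies the identifiability that it requires.

**Theorem 13.** *Let \(\Theta\) be regular and let the data come from a language \(\mu\) on \(\mathcal W_K\). Then \(\hat\mu_M\to\mu\) weakly, almost surely. Suppose also that, \(\mu\)-almost surely, no letter lies on the boundary in \(\Theta\) of a region \(C^j\). Then the expected mislabelled time on a new trajectory converges almost surely to the smallest value attainable by any rule that knows \(\mu\).*

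*Proof.* Let \(g_\lambda=2R_\lambda/(R_\lambda+R_\mu)\). Comparing \(\hat\mu_M\) with \((\hat\mu_M+\mu)/2\) and using Jensen's inequality gives \(M^{-1}\sum_ig_{\hat\mu_M}(Y_i)\ge1\).

The functions \(g_\lambda\) are bounded by \(2\) and are continuous in \(\lambda\), which ranges over a compact metric space. The strong law of large numbers therefore holds uniformly in \(\lambda\). So every limit point \(\lambda\) of \(\hat\mu_M\) satisfies
\[
1\le\int g_\lambda\,dQ_\mu=1-\frac12\int\frac{(R_\lambda-R_\mu)^2}{R_\lambda+R_\mu}\,dQ^0 .
\]
Thus \(Q_\lambda=Q_\mu\), and \(\lambda=\mu\) by Theorem 11.

Since \(R_w(Y)\) is positive and continuous in \(w\), the estimated posterior converges weakly to the true one. The map \(w\mapsto1_{C^j}(w(\cdot))\in L^1(0,T)\) is bounded, and it is continuous at \(\mu\)-almost every word. Hence the estimated probabilities \(\hat\pi_j(t)\) that \(w(t)\in C^j\) converge in \(L^1(0,T)\) to the true posterior probabilities \(\pi_j(t)\).

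The optimal rule maximizes \(\pi_j(t)\), and the excess loss of our rule is at most \(\mathbb E\sum_j\|\hat\pi_j-\pi_j\|_{L^1}\). This tends to zero by dominated convergence. □

## 5. AMBIGUOUS LANGUAGES

### 5.1 Words of unbounded length

Step 1 of Theorem 11 starts from the longest words. We now show that, when there are none, the effect of short words can be cancelled exactly by that of longer and longer ones.

Fix \(x_0\) and a letter \(\theta^*\), and let \(\mathcal L\) be the generator of (1) with this constant letter. Let \(\mathcal P\) be the space of polynomials of degree at most two in \(x\). Choose a basis \((q_i)\) of \(\mathcal P\) consisting of powers \((c^{\mathsf T}x)^k\), \(k\le2\), and use the \(\ell^1\) norm in this basis. The map
\[
\Psi(p)=\mathcal Lp+\tfrac12|\nabla_vp|^2
\]
is a quadratic map from \(\mathcal P\) to itself.

A \(\mathcal P\)-valued measure \(\gamma\) on \((0,T]\) is a signed measure in the pair \((t,i)\), and \(\|\gamma\|\) denotes its total variation. For a continuous path \(x\) put \(\langle\gamma,x\rangle=\sum_i\int q_i(x(t))\,\gamma(dt,i)\), and define
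\[
p_t=\gamma((t,T]),\qquad \Lambda(\gamma)=\gamma-\Psi(p_t)\,dt,\qquad E_\gamma(x)=\exp\langle\Lambda(\gamma),x\rangle .
\]

If \(\gamma\) consists of \(k\) atoms, then \(f_{\theta^*}+\nabla_vp_t\) is the drift of a word \(w(\gamma)\) with at most \(k\) switches. Its letters lie within \(C\|\gamma\|\) of \(\theta^*\). Since \(p_T=0\), Itô's formula under \(Q_{\theta^*}\) reads
\[
0=p_0(x_0)+\int_0^T\nabla_vp_t^{\mathsf T}dW+\int_0^T\mathcal Lp_t\,dt-\langle\gamma,x\rangle .
\]
Substituting this in Girsanov's formula gives
\[
E_\gamma=\exp\big(p_0(x_0)\big)\,\frac{dQ_{w(\gamma)}}{dQ_{\theta^*}}. \tag{8}
\]
We therefore look for a linear relation among the \(E_\gamma\) with \(\gamma\) finitely supported.

Along the way we use *admissible* measures, which are sums of finitely many atoms and an absolutely continuous part. We record such a measure by its list of atoms and its \(L^1\) density. The constructions below are Borel in these data, so they can be composed as kernels. All identities between the \(E_\gamma\) hold for every continuous path \(x\).

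The first lemma uses the heat equation, the usual source of degeneracy in Gaussian location-scale mixtures (Teicher, 1960; Ho and Nguyen, 2016).

**Lemma 14.** *For \(0<s\le1\) and each \(i\) there is a signed measure \(\lambda_{i,s}\) on \(\{q\in\mathcal P:\|q\|\le s\}\), of total variation at most \(Cs^{-2}\), such that \(q_i(x)=\int\exp(q(x))\,\lambda_{i,s}(dq)\) for all \(x\in\mathbb R^{rd}\).*

*Proof.* Let \(G(\ell,m)\) be the heat kernel at time \(-m\), extended by zero to \(m\ge0\). It satisfies \((-\partial_m-\partial_\ell^2)G=\delta_0\) and is smooth away from the origin. If \(\psi\) is a smooth cutoff equal to \(1\) near the origin, then
\[
(-\partial_m-\partial_\ell^2)(\psi G)=\delta_0-\kappa,\qquad\kappa\in C_c^\infty(\mathbb R^2).
\]
Pair this identity with \(\exp(\ell z+mz^2)\), which is annihilated by \(\partial_m-\partial_\ell^2\). We get \(\iint\exp(\ell z+mz^2)\,\kappa=1\) for all \(z\). Integration by parts then gives
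\[
z^k=\iint\exp(\ell z+mz^2)\,(-\partial_\ell)^k\kappa\;d\ell\,dm .
\]
For \(q_i=(c^{\mathsf T}x)^k\), substitute \(z=(s/C_0)\,c^{\mathsf T}x\) with a large constant \(C_0\), and divide by \((s/C_0)^k\). □

**Lemma 15.** *Let \(\gamma\) be admissible with \(\|\gamma\|\le\frac12\), let \(0<s\le\frac12\), and let \(\omega\) be a finite \(\mathcal P\)-valued measure. Then*
\[
\langle\omega,x\rangle\,E_\gamma(x)=\int E_{\gamma'}(x)\,\sigma(d\gamma'),\qquad\|\sigma\|\le Cs^{-2}\|\omega\|,
\]
*where each \(\gamma'\) is admissible, has at most one more atom than \(\gamma\), and satisfies \(\|\gamma'-\gamma\|\le s\).*

*Proof.* Let \(L\) be a Lipschitz constant of \(\Psi\) on the unit ball, and put \(s'=s\exp(-LT)\). By Lemma 14 the left side equals
\[
\sum_i\iint\exp\langle\Lambda(\gamma)+q\delta_\tau,\,x\rangle\;\lambda_{i,s'}(dq)\,\omega(d\tau,i).
\]
It remains to solve \(\Lambda(\gamma')=\Lambda(\gamma)+q\delta_\tau\). Let \(g_t=0\) for \(t\ge\tau\), and for \(t<\tau\) let \(g_t\) solve the Riccati equation
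\[
g_t=q+\int_t^\tau\big(\Psi(p_{t'}+g_{t'})-\Psi(p_{t'})\big)\,dt' .
\]
By Gronwall's inequality the solution exists on \([0,\tau)\), with \(\|g_t\|\le s'\exp(L(\tau-t))\le\frac12\). Set
\[
\gamma'=\gamma+q\delta_\tau+\big(\Psi(p_t+g_t)-\Psi(p_t)\big)\,dt .
\]
Then \(\gamma'((t,T])=p_t+g_t\), which gives the required equation. Finally, \(\|\gamma'-\gamma\|\le s'+L\int_0^\tau\|g_t\|\,dt\le s\). □

The next lemma removes the absolutely continuous part, up to a small remainder of the same form. It combines Maurey's sampling argument (Pisier, 1981) with Lindeberg's method of replacing one summand at a time.

**Lemma 16.** *Let \(\gamma\) be admissible, with \(k\) atoms and \(\|\gamma\|\le\frac14\). For \(0<s\le\frac14\) and \(n\ge1\) we can write*
\[
E_\gamma=\int E_{\gamma'}\,\pi(d\gamma')+\int E_{\gamma'}\,\sigma(d\gamma'),\qquad\|\sigma\|\le\frac{C_1}{ns^4},
\]
*where \(\pi\) is a probability measure carried by finitely supported measures. Under both \(\pi\) and \(\sigma\), each \(\gamma'\) is admissible, has at most \(k+n+2\) atoms, and has norm at most \(\|\gamma\|+2s\). The constant \(C_1\) does not depend on \(\gamma\), \(k\), \(n\) or \(s\).*

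*Proof.* Let \(\gamma^c\) be the absolutely continuous part of \(\gamma\). If it is zero there is nothing to prove. Otherwise draw a point \((t,i)\) from \(|\gamma^c|/\|\gamma^c\|\), and let \(X\) be the atom at that point with mass \(\|\gamma^c\|\) and with the sign of \(\gamma^c\). Then \(\mathbb EX=\gamma^c\). With independent copies \(X_1,\dots,X_n\) put
\[
\Delta_j=(X_j-\gamma^c)/n,\qquad\gamma_j=\gamma+\Delta_1+\dots+\Delta_j,\qquad \gamma_0=\gamma .
\]
We have \(\|\Delta_j\|\le1/n\) and \(\|\gamma_j\|\le\|\gamma\|\). The measure \(\gamma_n\) is finitely supported, and we let \(\pi\) be its law.

Since \(\Psi\) is quadratic,
\[
\Lambda(\gamma_{j-1}+b\Delta_j)=\Lambda(\gamma_{j-1})+b\,\omega_1+b^2\omega_2,\qquad\|\omega_1\|\le C/n,\quad\|\omega_2\|\le C/n^2 .
\]
By Taylor's formula, \(E_{\gamma_j}-E_{\gamma_{j-1}}\) equals
\[
\langle\omega_1,x\rangle E_{\gamma_{j-1}}+\int_0^1(1-b)\Big(\langle\omega_1+2b\omega_2,x\rangle^2+2\langle\omega_2,x\rangle\Big)E_{\gamma_{j-1}+b\Delta_j}\,db .
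\]
The number \(\langle\omega_1,x\rangle\) is the integral against \(\Delta_j\) of a bounded Borel function determined by \(\gamma_{j-1}\) and \(x\). Hence the first term has mean zero.

In the second term apply Lemma 15 twice to the square and once to the linear part. This writes it as a signed mixture of total variation at most \(Cn^{-2}s^{-4}\), over measures with the stated properties. Take expectations and sum over \(j\). □

**Theorem 17.** *Let \(d\), \(r\), \(T\) and \(x_0\) be arbitrary. Let \(\Theta\) be a closed ball of positive radius around a letter \(\theta^*\) with input \(u^*\), and let \(0<\varepsilon<\frac12\). There is \(\delta>0\) with the following property. Let \(w^*\) be any word that has the matrices of \(\theta^*\) and an input \(u(t)\) with*
\[
0<|u(T-)-u^*|+\sum_j|u(\tau_j)-u(\tau_j-)|\le\delta .
\]
*Then there are languages \(\mu\neq\mu'\) over \(\Theta\), starting at \(x_0\), such that*

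(i) *\(Q_\mu=Q_{\mu'}\);*

(ii) *\(\mu\) gives probability at least \(1-\varepsilon\) to the constant word \(\theta^*\), and \(\mu'\) gives probability at least \(1-\varepsilon\) to \(w^*\);*

(iii) *under both, \(\mathbb P(N\ge k)\le C\exp(-ck^{1/6})\) for some constants \(C,c>0\).*

*Proof.* Choose \(0<a\le\frac18\) so small that \(w(\gamma)\) has its letters in \(\Theta\) whenever \(\gamma\) is finitely supported and \(\|\gamma\|\le2a\). Let \(\gamma^*\) be the finitely supported measure with \(p_t(x)=(u(t)-u^*)^{\mathsf T}v\) for \(t<T\). Then \(w(\gamma^*)=w^*\), and \(\|\gamma^*\|\le C\delta\le a/2\) for small \(\delta\). Lemma 15 with \(s=a/2\) gives
\[
E_{\gamma^*}-E_0=\int_0^1\Big\langle\frac{d}{db}\Lambda(b\gamma^*),x\Big\rangle E_{b\gamma^*}\,db=\int E_\gamma\,d\sigma_0 .
\]
Here \(\|\sigma_0\|\le Ca^{-2}\delta\), and \(\sigma_0\) is carried by admissible measures of norm at most \(a\) with a bounded number of atoms.

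Put \(s_j=aj^{-5/4}/10\) and \(n_j=\lceil2C_1s_j^{-4}\rceil\). Then \(\sum_j2s_j\le a\) and \(n_j=O(j^5)\). Applying Lemma 16 under the integral with these values, we obtain successively
\[
\int E_\gamma\,d\sigma_{j-1}=\int E_\gamma\,d\pi_j+\int E_\gamma\,d\sigma_j,\qquad\|\pi_j\|\le\|\sigma_{j-1}\|,\quad\|\sigma_j\|\le\tfrac12\|\sigma_{j-1}\| .
\]
Every \(\gamma\) that occurs has norm at most \(2a\). The signed measure \(\pi_j\) is carried by finitely supported measures with \(O(j^6)\) atoms.

For fixed \(x\), \(E_\gamma(x)\) is bounded on \(\|\gamma\|\le2a\), so the remainders tend to zero. Therefore
\[
E_{\gamma^*}-E_0=\sum_{j\ge1}\int E_\gamma\,d\pi_j .
\]
By (8) this is an identity between trajectory laws,
\[
c^*Q_{w^*}-Q_{\theta^*}=\int Q_w\,d\rho(w),
\]
where \(c^*=1+O(\delta)\) and \(\rho\) is a signed measure on words over \(\Theta\) with \(\|\rho\|=O(\delta)\). The constants in these two bounds do not depend on \(w^*\).

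Let \(\rho=\rho^+-\rho^-\) be the Jordan decomposition. The positive measures \(\delta_{\theta^*}+\rho^+\) and \(c^*\delta_{w^*}+\rho^-\) produce the same measure on trajectories, so they have the same mass. Normalizing them gives (i), and gives (ii) when \(\delta\) is small. Since \(\varepsilon<\frac12\), the two languages differ.

For large \(k\), words with \(N\ge k\) come only from the \(\pi_j\) with \(j\ge ck^{1/6}\). As \(\|\pi_j\|\le2^{1-j}\|\sigma_0\|\), this proves (iii). □

The word \(w^*\) is close to \(\theta^*\), but it may have any prescribed number of switches. So a language in which 99% of the movements are a single piece can be exactly indistinguishable from one in which 99% have a thousand pieces. For \(d=1\) the ball is regular, and tameness is the only hypothesis of Theorem 11 that fails.

### 5.2 The other hypotheses

*Independence from the noise.* Choose one of two letters at random and keep it throughout. Alternatively, at time \(T/2\) redraw the letter from its posterior distribution given the trajectory so far. The joint law of the past trajectory and the current letter is unchanged, so the trajectory law is unchanged. The first mechanism never switches, while the second switches with positive probability.

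*Regularity.* Take \(r=1\), \(x_0=0\) and \(u=0\), and identify \(\mathbb R^4\) with the quaternions. For imaginary unit quaternions \(a\) and \(b\) let \(A_0y=ayb\). This matrix is symmetric and orthogonal, with trace zero. Formula (2) becomes
\[
R=\exp\Big(-\frac12\,y(T)^{\mathsf T}A_0\,y(T)-\frac12\int_0^T|y|^2dt\Big),
\]
and \(y^{\mathsf T}A_0y=-a\cdot(yb\bar y)\). If \(a\) is uniform on the sphere, this number is uniform on \([-|y|^2,|y|^2]\), whatever \(b\) is. The choices \(b=i\) and \(b=j\) thus give languages without switches that have disjoint alphabets and the same trajectory law.

## 6. CONCLUSIONS

For regular LTI movemes chosen independently of the noise, the trajectory law determines a tame language uniquely among tame languages. This holds even when the noise prevents any single trajectory from being segmented reliably. When the number of switches has a known bound, unlabelled data suffice to approach the best possible segmentation. Finiteness of the words is not enough for uniqueness, even with all moments of their length.

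We have not decided whether an exponential moment suffices without the damping gap. We also give no convergence rate or running time for the learning algorithm, and we do not treat sampling on a fixed grid. These questions, and the case of nonlinear movemes, remain open.

## 7. REFERENCES

Balsells-Rodas, C., Y. Wang and Y. Li (2024). On the identifiability of switching dynamical systems. *Proc. ICML*. arXiv:2305.15925.

Balsells-Rodas, C., T. Matsui, P.A.M. Mediano, Y. Wang and Y. Li (2026a). On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

Balsells-Rodas, C., Z. Xiang, X. Sumba and Y. Li (2026b). End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315.

Bruni, C. and G. Koch (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* 13, 1341–1357.

Cheng, Y. (2026). Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780.

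Comte, F., V. Genon-Catalot and A. Samson (2013). Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Process. Appl.* 123, 2522–2551.

Del Vecchio, D., R.M. Murray and P. Perona (2002). Primitives for human motion: a dynamical approach. *Proc. 15th IFAC World Congress*.

Del Vecchio, D., R.M. Murray and P. Perona (2003). Decomposition of human motion into dynamics-based primitives with application to drawing tasks. *Automatica* 39, 2085–2098.

Fox, E.B., E.B. Sudderth, M.I. Jordan and A.S. Willsky (2011). Bayesian nonparametric inference of switching dynamic linear models. *IEEE Trans. Signal Process.* 59, 1569–1585.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2726–2755.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

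Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *J. Statist. Plann. Inference* 19, 137–158.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Stroock, D.W. and S.R.S. Varadhan (1972). On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* III, 333–359.

Teicher, H. (1960). On the mixture of distributions. *Ann. Math. Statist.* 31, 55–73.

Willems, J.C. and H.L. Trentelman (1998). On quadratic differential forms. *SIAM J. Control Optim.* 36, 1703–1749.

Wiltschko, A.B. et al. (2015). Mapping sub-second structure in mouse behavior. *Neuron* 88, 1121–1135.

Yakowitz, S.J. and J.D. Spragins (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 209–214.
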